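\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\def\qed{\hfill\vrule height7pt width 5pt depth 0pt}
\newcommand{\what}{\widehat}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{\sc Exact Conditional Analysis of Hybrid Censored Competing Risks Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Koley, Kundu and Ganguly \cite{KKG} found the exact distribution of the estimator of a cause specific failure rate, for two exponential risks under Type-II hybrid censoring. It is a signed mixture whose weights depend on the unknown rates. We prove a stronger representation. Under every hybrid censoring scheme, and for an arbitrary distribution of the competing cause, the sufficient statistic is distributed as the end point of a Poisson process stopped at a random staircase whose law is free of the rate of interest. The distribution of the estimator is therefore a proper mixture of gamma probabilities, with weights free of that rate. The index of the staircase is an exact randomized ancillary statistic. For two exponential risks it is explicit, and the model is complete conditionally on it. We characterize all exponential life tests having an ancillary given which uniformly most powerful one-sided tests exist, and show that all such ancillaries lead to the same confidence limits. These limits have exactly the nominal coverage and do not involve the competing distribution. No limit which is valid conditionally on such an ancillary is more accurate, even if the competing distribution is known. No nonrandomized interval based on the sufficient statistic has exactly the nominal coverage. A data set is used for illustration.
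\end{abstract}

\section{\sc Introduction}

A unit on a life test is usually exposed to several risks, and only the time and the cause of its first failure are recorded. The experimenter typically wants to know the failure rate due to one cause, the others being a nuisance. We work with the latent failure time model of Cox \cite{Cox}, in which the observed lifetime is the smallest of independent times attached to the causes.

Such tests are seldom run until every unit has failed. In a hybrid censoring scheme (HCS) the stopping time depends both on the clock and on the number of failures. The Type-I HCS is due to Epstein \cite{Ep} and the Type-II HCS to Childs et al.\ \cite{CCBK}. For exponential lifetimes the usual route to exact inference, taken by Chen and Bhattacharyya \cite{CB} and many later authors, is to compute the distribution function of the maximum likelihood estimator (MLE) and to pivot it. Cramer and Balakrishnan \cite{CrB} and G\'orny and Cramer \cite{GC} wrote these distributions in terms of B-splines. The stochastic monotonicity needed for pivoting was proved for single cause models by Balakrishnan and Iliopoulos \cite{BI} and van Bentum and Cramer \cite{vBC}, and Balakrishnan et al.\ \cite{BCI} showed that the pivoting equations may have no solution. The monograph \cite{BCK} surveys the subject.

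Competing risks were treated by Kundu and Gupta \cite{KG} under the Type-I HCS, by Koley, Kundu and Ganguly \cite{KKG} under the Type-II HCS, and by Koley and Kundu \cite{KK} under a progressive scheme. Iliopoulos \cite{Il} examined the requirements for pivoting in a related competing risks model. The main theorem of \cite{KKG} gives the distribution function of the estimator $\what\lambda_1$ of the first rate as a sum of shifted gamma probabilities. The weights alternate in sign and depend on both rates. The confidence interval derived from it rests on a monotonicity property which is assumed there, and the rate of the second cause is replaced by an estimate.

A more basic difficulty is that the sufficient statistic has more components than the parameter. In such a situation one would like to condition on an ancillary statistic, but in general only approximate ones, such as that of Efron and Hinkley \cite{EH}, are available. We know of no exact ancillary, and of no finite sample optimality theory for a cause specific rate, in the literature on these models.

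The purpose of this paper is to obtain an exact distribution theorem which supplies both. The differences from \cite{KKG} are as follows. Theorem 1 holds for every HCS and every competing distribution, and its mixture has nonnegative weights which are free of the rate of interest. The monotonicity assumed in \cite{KKG} is a corollary. Theorem 2 determines exactly which life tests have such a representation, and shows that it is equivalent to the existence of an ancillary given which optimal tests exist. For the model of \cite{KKG}, Theorem 3 gives an explicit ancillary for both rates, together with conditional completeness and best conditionally unbiased estimators. Theorem 4 shows that the best conditional confidence limits can be computed without any knowledge of the competing cause. The ancillary and the limits use auxiliary randomization, and by Theorem 5 this cannot be avoided by a procedure based on the sufficient statistic.

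Several ingredients are classical. Inference under a \emph{fixed} monotone stopping boundary was developed by Knight \cite{Kn}, and completeness for sequential plans by Lehmann and Stein \cite{LS}. Lemmas 1 and 2 are results of that type. Stopping boundaries of this shape are the barriers of Root \cite{Root}. Randomized confidence limits go back to Stevens \cite{St}, and the idea that optimal tests force a monotone likelihood ratio to Pfanzagl \cite{Pf}. A hybrid test without replacement has in general no fixed boundary in terms of its sufficient statistic. The new point is that it decomposes exactly into tests which do, and that the information needed for optimal inference can be generated from the data.

Section 2 contains the notation, the models and two lemmas. The exact distribution is given in Section 3, ancillary statistics in Section 4, and confidence intervals in Section 5. Section 6 analyzes a data set and Section 7 concludes. The longer proofs are in the Appendix.

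\section{\sc Notations, Models \& Preliminaries}

\subsection{\sc Notations}
\begin{eqnarray*}
T_{ki}: && \hbox{latent time of unit $i$ for cause $k$; $i=1,\ldots,n$, $k=1,2$}\\
Z_i,\ Z_{i:n}: && \hbox{$\min\{T_{1i},T_{2i}\}$, and the $i$-th smallest of these}\\
K(y): && \#\{i: Z_i\le y\}\\
T^*,\ J: && \hbox{stopping time of the test, and $J=K(T^*)$}\\
D_k: && \hbox{number of observed failures from cause $k$}\\
W: && \hbox{total time on test, $\sum_{i}\min\{Z_i,T^*\}$}\\
\what\lambda_k: && \hbox{the estimator $D_k/W$ of \cite{KKG}}\\
G_j(y): && \hbox{$\sum_{i\ge j}e^{-y}y^i/i!$; for $j\ge1$, the gamma distribution function}\\
U_1,U_2,U_3: && \hbox{independent uniform$(0,1)$ variables, independent of the data}\\
\hbox{UMP}: && \hbox{uniformly most powerful.}
\end{eqnarray*}
We write $\wedge$ and $\vee$ for minimum and maximum. We also need
$$
S_k=\sum_{\hbox{\scriptsize observed failures from cause $k$}} Z_i\;+\;(n-J)\,T^*\,\one\{\hbox{a failure from cause $k$ occurs at }T^*\}.
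$$
This is the time on test of those units whose observation is ended by a failure from cause $k$. In particular $0\le S_k\le W$.

\subsection{\sc Model Description}

An HCS is specified by constants $\infty\ge t_0\ge t_1\ge\cdots\ge t_n=0$ with $t_0>0$, and it stops at
$$
T^*=\inf\{y\ge0: y\ge t_{K(y)}\}=\min_{0\le r\le n}(Z_{r:n}\vee t_r),\qquad Z_{0:n}=0 .
$$
Every rule built from order statistics and positive constants by minima and maxima has this form, once we agree to stop at $Z_{n:n}$ at the latest. This covers Type-I and Type-II censoring and the ordinary, generalized and unified hybrid schemes. The Type-II HCS, which stops at $Z_{R:n}\vee T$ with $1\le R<n$, has $t_r=\infty$ for $r<R$ and $t_r=T$ for $R\le r<n$.

\noindent{\sc Model A:} The HCS is arbitrary. The $T_{1i}$ are independent exponential variables with rate $\lambda_1$. They are independent of $(T_{21},\ldots,T_{2n})$, which has an arbitrary law $\eta$ on $(0,\infty]^n$.

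\noindent{\sc Model B:} This is the special case considered in \cite{KKG}. The scheme is the Type-II HCS, and the $T_{2i}$ are independent exponential variables with rate $\lambda_2$. Here $\lambda=\lambda_1+\lambda_2$.

In Model A the second cause may stand for any number of other causes, and its latent times need not be independent or identically distributed.

\subsection{\sc Staircase Experiments}

A \emph{staircase} is a sequence $b$ with $\infty\ge b_0\ge\cdots\ge b_n=0$ and $b_0>0$. We put $b_{-1}=\infty$, and $b_j=0$ for $j>n$. Let $N$ be a Poisson process of rate $\lambda$, and in this subsection let
$$
W=\inf\{u: u\ge b_{N(u)}\},\qquad D=N(W),\qquad \eps=\one\{N\hbox{ jumps at }W\}.
$$
Thus $W>u$ if and only if $u<b_{N(u)}$. The law of $(D,W,\eps)$ is denoted by $\Pi^b_\lambda$ and called a \emph{staircase law}. We use the same name for the law of $(D,W)$.

The process stops at its $j$-th jump if that jump falls between $b_j$ and $b_{j-1}$. It stops at level $j$ without a jump if $N(b_j)=j$. Hence, if $b$ is random and independent of $N$, and $Q_j(u)=P(b_j>u)$, then for $0<w<\infty$
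\begin{equation}\label{law}
\begin{aligned}
P(D=j,\ \eps=1,\ W\in dw)&=\lambda^je^{-\lambda w}\frac{w^{j-1}}{(j-1)!}\{Q_{j-1}(w)-Q_j(w)\}\,dw,&& 1\le j\le n,\\
P(D=j,\ \eps=0,\ W\in dw)&=\lambda^je^{-\lambda w}\frac{w^{j}}{j!}\{-dQ_j(w)\},&& 0\le j\le n.
\end{aligned}
\end{equation}

Call $Q=(Q_0,\ldots,Q_n)$ a \emph{profile} if $Q_j(u)$ is right continuous in $u>0$, is nonincreasing in $j$ and in $u$, and satisfies $Q_0(0+)=1$ and $Q_n=0$. A profile defines the staircases
$$
b_j(v)=\inf\{u>0:Q_j(u)\le v\},\qquad 0<v<1,
$$
for which $b_j(v)>u$ if and only if $Q_j(u)>v$. So (\ref{law}) is the mixture $\int_0^1\Pi_\lambda^{b(v)}dv$. In this mixture, given $(D,W,\eps)$, the index $v$ is uniform on $[Q_D(W),Q_{D-1}(W)]$ if $\eps=1$ and on $[Q_D(W),Q_D(W-)]$ if $\eps=0$. This gives the following.

\noindent{\sc Result 1:} Let $(D,W,\eps)$ have the law (\ref{law}) for a profile $Q$, and be independent of $U_2$. Put
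\begin{equation}\label{V}
V=(1-U_2)\,Q_D(W)+U_2\times\begin{cases}Q_{D-1}(W)&\hbox{if }\eps=1,\\ Q_D(W-)&\hbox{if }\eps=0.\end{cases}
\end{equation}
Then $V$ is uniform on $(0,1)$ for every $\lambda$, and given $V=v$ the law of $(D,W,\eps)$ is $\Pi^{b(v)}_\lambda$.

Inference on a fixed staircase is based on a function which does not involve $b$, namely
\begin{equation}\label{H}
H(\lambda)=(1-\xi)\,G_D(\lambda W)+\xi\, G_{D+1}(\lambda W),\qquad \xi=(1-\eps)U_3 .
\end{equation}

\noindent{\sc Lemma 1:} The following hold under $\Pi_\lambda^b$.

\noindent(a) $b_D\le W\le b_{D-1}$, and $P(D\ge j,\,W\le w)=G_j(\lambda w)$ for every finite $w\in[b_j,b_{j-1}]$.

\noindent(b) $H(\lambda)$ is uniform on $(0,1)$. For testing $\lambda=\lambda_0$ at level $\gamma$, the region $\{H(\lambda_0)<\gamma\}$ is UMP against $\lambda>\lambda_0$, and $\{H(\lambda_0)>1-\gamma\}$ is UMP against $\lambda<\lambda_0$.

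\noindent{\sc Proof:} (a) The bounds follow from the two ways of stopping described above. Clearly $D\ge j$ and $W\le w$ imply $N(w)\ge j$. Conversely, let $N(w)\ge j$. Then $w\ge b_{N(w)}$, so $W\le w$. If we had $D<j$, then $W\ge b_{j-1}\ge w$, so that $D=N(w)\ge j$, a contradiction. Thus the event in question is $\{N(w)\ge j\}$.

(b) On the set $\{(j,w):b_j\le w\le b_{j-1}\}$, the inequality $j-w\ge j'-w'$ holds if and only if $j\ge j'$ and $w\le w'$. The likelihood $\lambda^De^{-\lambda W}$ therefore has monotone ratio in $D-W$. By (a), the upper tail probability of $D-W$ at the point $(j,w)$ is $G_j(\lambda w)$. The only atoms are the outcomes with $\eps=0$, and their mass is $G_j(\lambda w)-G_{j+1}(\lambda w)$. So $H$ is the randomized upper tail probability of $D-W$. It is uniform, and the two regions are Neyman--Pearson tests against every alternative on the respective side. \qed

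\noindent{\sc Lemma 2:} Let $\sigma_0,\ldots,\sigma_n$ be locally finite signed measures on $(0,\infty)$ whose Laplace transforms $\tilde\sigma_j(\lambda)$ converge absolutely for $\lambda>0$, and put
\begin{equation}\label{f}
f_j(u)=\sum_{i=0}^j\int_{(0,u]}\frac{(u-w)^{j-i}}{(j-i)!}\,\sigma_i(dw).
\end{equation}
If $\sum_j\lambda^j\tilde\sigma_j(\lambda)=0$ for all $\lambda>0$, then $f_n=0$. If, in addition, there is a staircase $b$ such that each $\sigma_j$ is carried by $[b_j,b_{j-1}]$, then all the $\sigma_j$ vanish.

\noindent{\sc Proof:} The $f_j$ are right continuous, and with $f_{-1}=0$ they satisfy
\begin{equation}\label{rec}
df_j=f_{j-1}\,du+\sigma_j,\qquad \int_0^\infty e^{-\lambda u}f_n(u)\,du=\lambda^{-n-1}\sum_j\lambda^j\tilde\sigma_j(\lambda).
\end{equation}
Hence $f_n=0$. Under the support condition, (\ref{f}) shows that $f_j(u)=0$ for $u<b_j$. Suppose that $f_j(u)=0$ for $u\ge b_j$, as is true for $j=n$. Then (\ref{rec}) gives $f_{j-1}=0$ almost everywhere on $(b_{j-1},\infty)$, hence for all $u\ge b_{j-1}$. By induction every $f_j$ vanishes, and by (\ref{rec}) so does every $\sigma_j$. \qed

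\section{\sc The Exact Distribution}

Define the mark $\eps_1=\one\{U_1W\le S_1\}$. Given the data, it equals one with probability $S_1/W$.

\noindent{\sc Theorem 1:} In Model A there is a profile $Q^\eta$, depending on the scheme and on $\eta$ but not on $\lambda_1$, such that $(D_1,W,\eps_1)$ has the law (\ref{law}) with $\lambda=\lambda_1$ and $Q=Q^\eta$. That is, if $b(v)$ are the staircases of $Q^\eta$, then
$$
(D_1,W,\eps_1)\ \sim\ \int_0^1\Pi^{b(v)}_{\lambda_1}\,dv\qquad\hbox{for every }\lambda_1>0 .
$$
Moreover, $Q^\eta_j(0+)=1$ whenever $t_j>0$.

\noindent{\sc Proof:} Given in the Appendix. \qed

The profile depends on $\eta$, but the mark does not. A general formula for the profile is (\ref{Q}) below, and its value in Model B is (\ref{Qeta}).

\noindent{\sc Corollary 1:} For $x>0$ let $d(v)=\min\{j\ge1: j\ge x\,b_j(v)\}$ and $w(v)=\{d(v)/x\}\wedge b_{d(v)-1}(v)$. Then in Model A
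\begin{equation}\label{cdf}
P(\what\lambda_1\ge x)=\int_0^1G_{d(v)}\big(\lambda_1w(v)\big)\,dv .
\end{equation}
For every $\eta$, this probability increases continuously and strictly from 0 to 1 as $\lambda_1$ runs through $(0,\infty)$.

\noindent{\sc Proof:} Fix $v$ and drop it from the notation. We have $0<w<\infty$ and $w\in[b_d,b_{d-1}]$. If $D\ge d$ and $W\le w$, then $D/W\ge x$. Conversely, $D\ge xW\ge xb_D$ implies $D\ge d$, and hence $W\le b_{d-1}$. Also $W\le d/x$: this is immediate if $D=d$, and follows from $W\le b_d$ if $D>d$. Lemma 1(a) now gives (\ref{cdf}). The last assertion holds for each integrand, and therefore for the integral. \qed

\noindent{\sc Corollary 2:} If $t_1>0$, then $D_1/W-S_1/W^2$ is unbiased for $\lambda_1$ in Model A, whatever $\eta$ is.

\noindent{\sc Proof:} Take a fixed staircase with $b_1>0$, and multiply the two lines of (\ref{law}) by $(j-1)/w$ and $j/w$, respectively. The result is $\lambda$ times the law, at level $j-1$, belonging to the staircase $(b_1,\ldots,b_n,0)$. Therefore
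\begin{equation}\label{unb}
E\{(D-\eps)/W\}=\lambda\qquad\hbox{under }\Pi^b_\lambda .
\end{equation}
By Theorem 1, $b_1(v)>0$ for all $v$. Integrate over $v$ and use $E(\eps_1\mid\hbox{data})=S_1/W$. \qed

\section{\sc Exact Ancillary Statistics}

\subsection{\sc Existence and Uniqueness}

By an \emph{exponential life test} we mean any family $\{P_\lambda:\lambda>0\}$ on a standard Borel space with
$$
dP_\lambda/dP_1=\lambda^De^{-(\lambda-1)W},\qquad D\in\{0,\ldots,n\},\quad 0<W<\infty .
$$
This allows withdrawals, staggered entry and adaptive stopping. By (\ref{box}) in the Appendix, Model A with $\eta$ fixed is an example, with $D=D_1$. Put $\mu_j(dw)=e^wP_1(D=j,W\in dw)$, so that $P_\lambda(D=j,W\in dw)=\lambda^je^{-\lambda w}\mu_j(dw)$, and define
\begin{equation}\label{Q}
Q_j(u)=1-\frac{j!}{u^j}\sum_{i=0}^j\int_{(0,u]}\frac{(u-w)^{j-i}}{(j-i)!}\,\mu_i(dw).
\end{equation}
If $W$ is a stopping time for a Poisson process $N$ of rate $\lambda$ and $D=N(W)$, then by the strong Markov property the sum in (\ref{Q}) equals $\lambda^{-j}e^{\lambda u}P(W\le u,N(u)=j)$. In that case
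\begin{equation}\label{Qint}
Q_j(u)=P(W>u\mid N(u)=j).
\end{equation}

A possibly randomized statistic $A$ is \emph{ancillary} if its law is free of $\lambda$. We call it an \emph{ordering ancillary} if, for almost every $a$, the conditional model given $A=a$ has a UMP test of $\lambda=\lambda_0$ against $\lambda>\lambda_0$ for every $\lambda_0$ and every level. These are the tests one inverts to obtain uniformly most accurate lower limits.

\noindent{\sc Theorem 2:} For an exponential life test the following are equivalent.
\begin{itemize}
\item[(i)] An ordering ancillary exists.
\item[(ii)] The law of $(D,W)$ is a mixture of staircase laws, with a mixing distribution free of $\lambda$.
\item[(iii)] The function $Q_j(u)$ in (\ref{Q}) is nonincreasing in $j$ and in $u$.
\end{itemize}
Given any ordering ancillary, $(D,W)$ has a staircase law almost surely. Every mixing distribution in (ii) satisfies $P(b_j>u)=Q_j(u)$, so all of them give the same law (\ref{law}) to $(D,W,\eps)$.

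\noindent{\sc Proof:} Given in the Appendix. \qed

A familiar objection to conditioning is that different ancillaries may give different answers. Among ordering ancillaries this does not happen: the optimal conditional tests are always based on (\ref{H}), and the law of $\eps$ given $(D,W)$ is always the same.

\noindent{\sc Comment:} Condition (iii) can fail. Let $n=2$, stop at time $T$ if no unit has failed by then, and otherwise wait for both failures. Then $\mu_0$ is a unit mass at $2T$ and $\mu_1=0$. For $u>2T$ we get $Q_0(u)=0<2T/u=Q_1(u)$, so this test has no ordering ancillary.

\subsection{\sc Two Exponential Causes under the Type-II HCS}

In Model B the $Z_i$ are exponential with rate $\lambda$, and the causes are independent labels, independent of the $Z_i$. On the scale of total time on test, the failures are the first points of a Poisson process $N$ of rate $\lambda$; see Epstein and Sobel \cite{ES}. The labels split $N$ into independent Poisson processes $N_1$ and $N_2$ of rates $\lambda_1$ and $\lambda_2$.

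Given $N(u)=j<n$, the clock time at which the total time on test reaches $u$ is $u\sum_{i=0}^jY_i/(n-i)$, where $Y_0,\ldots,Y_j$ are the spacings of $j$ uniform points in $(0,1)$. Apply (\ref{Qint}) to $(J,W)$. It gives $Q_j=1$ for $j<R$, $Q_n=0$, and for $R\le j<n$
\begin{equation}\label{QB}
Q_j(u)=P\bigg(\sum_{i=0}^j\frac{Y_i}{n-i}<\frac Tu\bigg)
=(n-j)\binom nj\sum_{i=0}^j\binom ji\frac{(-1)^i}{n-i}\bigg(\frac{(n-i)T}{u}-1\bigg)_+^{j}.
\end{equation}
The second expression is the standard formula for a linear combination of spacings. Applying (\ref{Qint}) to $N_1$ instead, we find that the profile of Theorem 1 is
\begin{equation}\label{Qeta}
Q^\eta_j(u)=\sum_{i=0}^{n-j}e^{-\lambda_2u}\frac{(\lambda_2u)^i}{i!}\,Q_{j+i}(u).
\end{equation}

Now put $\eps=\one\{U_1W\le S_1+S_2\}$, and let $V$ be given by (\ref{V}) with $D=J$ and the functions $Q_j$ just described. It is computed without knowledge of either rate.

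\noindent{\sc Theorem 3:} The following hold in Model B.

\noindent(a) $V$ is uniform on $(0,1)$ for all $(\lambda_1,\lambda_2)$. Given $V=v$, the vector $(D_1,D_2,W,\eps_1)$ is distributed as $(N_1(\tau),N_2(\tau),\tau,\one\{N_1\hbox{ jumps at }\tau\})$, where $\tau$ is the time at which $N_1+N_2$ is stopped by the staircase $b(v)$ of $Q$.

\noindent(b) Given $V$, the statistic $(D_1,D_2,W)$ is complete and sufficient for $(\lambda_1,\lambda_2)$.

\noindent(c) The estimator $\lambda^*_k=(1-\eps/J)\what\lambda_k$ is unbiased for $\lambda_k$ given $V$. For every convex loss it has the smallest risk among estimators with this property.

\noindent(d) Let $n\to\infty$ with $\limsup R/n<1-e^{-\lambda T}$. Put $\zeta=Z_1\wedge T$, $\ell=\one\{Z_1\le T\}-\lambda\zeta$, $\beta={\rm Cov}(\zeta,\ell)/{\rm Var}(\ell)$ and $\sigma^2={\rm Var}(\zeta-\beta\ell)$. With $\Phi$ the standard normal distribution function,
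$$
V-\Phi\bigg(-\frac{W-nE\zeta-\beta(J-\lambda W)}{\sigma\sqrt n}\bigg)\longrightarrow0\quad\hbox{in probability.}
$$

\noindent{\sc Proof:} Given in the Appendix. \qed

The fraction in (d) is the standardized component of $(J,W)$ orthogonal to the score. Up to sign, this is the first order form of the approximate ancillary of Efron and Hinkley \cite{EH}. Thus $V$ is an exact version of their statistic.

\noindent{\sc Comment:} Under a progressive hybrid scheme, in which prescribed numbers $n_0>n_1>\cdots$ of units are at risk after $0,1,\ldots$ failures, the same argument gives $Q_j(u)=P(\sum_{i\le j}Y_i/n_i<t_j/u)$. Adding one more uniform point can only increase the sum. So (iii) holds, and Theorem 2 provides an ordering ancillary for the total rate under these schemes too.

\section{\sc Confidence Intervals}

\subsection{\sc Optimal Conditional Limits}

In Model A let $H$ be the function (\ref{H}) computed from $(D_1,W,\eps_1)$. It is continuous and increases strictly to one. For $0<\gamma<1$ define
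$$
L_\gamma=\inf\{\lambda>0:H(\lambda)\ge\gamma\}.
$$
This uses $D_1$, $W$, $S_1$ and two uniform numbers. Neither $\eta$ nor a profile has to be evaluated.

\noindent{\sc Theorem 4:} (a) In Model A, for all $\lambda_1$ and $\eta$,
$$
P(L_\gamma>\lambda_1)=P(L_{1-\gamma}<\lambda_1)=\gamma .
$$
Hence $[L_{\alpha/2},L_{1-\alpha/2}]$ has coverage probability exactly $1-\alpha$. For each fixed $\eta$, these equalities also hold conditionally on an ordering ancillary. In Model B they also hold conditionally on the statistic $V$ of Theorem 3.

\noindent(b) Fix $\eta$ and let $A$ be any ordering ancillary. Let $L'$ be any possibly randomized limit such that $P_{\lambda_1}(L'>\lambda_1\mid A)\le\gamma$ almost surely, for every $\lambda_1$. Both $A$ and $L'$ may depend on $\eta$. Then
$$
P_{\lambda_1}(L'>\lambda_0)\le P_{\lambda_1}(L_\gamma>\lambda_0)\qquad\hbox{whenever }0<\lambda_0<\lambda_1 .
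$$
If instead $P_{\lambda_1}(L'<\lambda_1\mid A)\le\gamma$ for every $\lambda_1$, then $P_{\lambda_1}(L'<\lambda_0)\le P_{\lambda_1}(L_{1-\gamma}<\lambda_0)$ whenever $\lambda_0>\lambda_1$.

\noindent{\sc Proof:} Note that $\{L_\gamma>\lambda\}=\{H(\lambda)<\gamma\}$ and $\{L_{1-\gamma}<\lambda\}=\{H(\lambda)>1-\gamma\}$.

(a) Let $V^\eta$ be given by (\ref{V}), using $(D_1,W,\eps_1)$ and $Q^\eta$. By Theorem 1, Result 1 and Lemma 1(b), it is an ordering ancillary, and $H(\lambda_1)$ is uniform given $V^\eta$. For the assertion on Model B, use Theorem 3(a) and condition further on the whole path of $N_2$. Then $N_1$ is stopped by the fixed staircase $a_j=\inf\{u\ge0:u\ge b_{j+N_2(u)}(v)\}$, and Lemma 1(b) applies again.

(b) By Theorem 2, given $A=a$ the pair $(D_1,W)$ has the law belonging to some staircase $b^a$. As shown in the proof of that theorem, the conditional likelihood ratio of the data is the same function of $(D_1,W)$ as the unconditional one. The region $\{L'>\lambda_0\}$ has conditional level $\gamma$ at $\lambda_0$. By Lemma 1(b), its conditional power at $\lambda_1$ is at most the probability of $\{H(\lambda_0)<\gamma\}$ under $\Pi^{b^a}_{\lambda_1}$. By Theorems 1 and 2, the average of $\Pi^{b^a}_{\lambda_1}$ over $a$ is the law of $(D_1,W,\eps_1)$. This proves the first inequality, and the second is proved in the same way. \qed

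Part (b) says that, among these conditional procedures, ignorance of the competing cause costs nothing at any sample size. We make no claim of optimality among procedures which are valid only unconditionally.

\subsection{\sc The Role of Randomization}

Let $\chi^2_r(\gamma)$ be the lower $\gamma$-quantile of the chi-square distribution, with $\chi^2_0(\gamma)=0$. From (\ref{H}),
\begin{equation}\label{chi}
\chi^2_{2D_1}(\gamma)\le 2WL_\gamma\le\chi^2_{2D_1+2}(\gamma),
\end{equation}
with equality on the left if $\eps_1=1$. So randomization only selects a point between two quantiles of the kind used by Garwood \cite{Ga} for Poisson counts and by Fairbanks et al.\ \cite{FMD} for hybrid tests. If $D_1=0$, then $WL_\gamma=0\vee\log\{U_3/(1-\gamma)\}$, and the interval collapses to $\{0\}$ when $U_3\le\alpha/2$. The next result shows that randomization cannot be dropped.

\noindent{\sc Theorem 5:} In Model B fix $\lambda_1$. If an event determined by $(D_1,D_2,W)$ has the same probability $\gamma$ for all $\lambda_2$, then $\gamma$ is 0 or 1. Consequently every ancillary function of $(D_1,D_2,W)$ is almost surely constant. Also, no confidence set for $\lambda_1$ determined by $(D_1,D_2,W)$ has a constant coverage probability in $(0,1)$.

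\noindent{\sc Proof:} Let $\phi(D_1,D_2,W)$ be the indicator of the event. The likelihood is $\lambda_1^{D_1}\lambda_2^{D_2}e^{-\lambda W}$, so there are signed measures $\sigma_j$, free of $\lambda_2$, with
$$
E(\phi-\gamma;\ D_2=j,\ W\in dw)=\lambda_2^je^{-\lambda_2w}\sigma_j(dw).
$$
If $W<T$, all $n$ units have failed. Hence on $(0,T)$ the measure $\sigma_j$ has the density
$$
\binom nj\lambda_1^{n-j}\{\phi(n-j,j,w)-\gamma\}\,e^{-\lambda_1w}\frac{w^{n-1}}{(n-1)!}.
$$
It follows from (\ref{f}) that $f_{n-1}(w)=O(w^n)$ as $w\to0$. By Lemma 2, $f_n=0$, so by (\ref{rec}) the density of $\sigma_n$ is $-f_{n-1}$. Thus $\phi(0,n,w)-\gamma=O(w)$ outside a null set. As $\phi$ takes only the values 0 and 1, so does $\gamma$. \qed

In particular, the interval of \cite{KKG}, in which $\lambda_2$ is replaced by its estimate, does not have exactly the nominal coverage at all parameter values.

\section{\sc Data Analysis}

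We take the mice data of Hoel \cite{Ho} as transformed and censored in \cite{KKG}, with $n=20$, $R=16$ and $T=5.6$. Here $D_1=7$, $D_2=9$ and $W=96.941$. The test ends at a failure from cause 2, so $S_1=37.022$ is the sum of the seven failure times from cause 1, and $\eps=1$. The estimates of Theorem 3(c) are $\lambda^*_1=0.0677$ and $\lambda^*_2=0.0870$, while the MLEs are $0.0722$ and $0.0928$.

With probability $S_1/W=0.382$ we have $\eps_1=1$, and the 95\% interval for $\lambda_1$ is then $(0.0290,\,0.1347)$. Otherwise, by (\ref{chi}), the lower limit lies between $0.0290$ and $0.0356$ and the upper limit between $0.1347$ and $0.1488$, according to the value of $U_3$. The plug-in interval reported in \cite{KKG} is $(0.0303,\,0.1405)$. The intervals are of similar length, but the new one has exact coverage and does not require the second cause to be exponential.

\section{\sc Conclusion}

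For inference on an exponential cause, a hybrid censored competing risks experiment is a mixture of Poisson experiments with fixed staircase boundaries, and the mixing distribution is free of the rate of that cause. This gives the exact distribution of the estimator for every scheme and every competing distribution. It also gives an exact ancillary, and conditional confidence limits which are optimal and do not involve the competing cause. The cause of interest has been assumed exponential throughout. We do not know whether a similar decomposition exists when its distribution has an unknown shape parameter.

\section*{\sc Appendix}

\noindent{\sc Proof of Theorem 1:}

Formula (\ref{law}) is linear in $Q$, and an average of profiles is a profile. We may therefore condition on $T_{2i}=c_i\in(0,\infty]$, $i=1,\ldots,n$. Write $X_i=T_{1i}$, $D=D_1$ and $\lambda=\lambda_1$. Almost surely the $X_i$ are distinct and differ from all the $c_l$ and $t_r$. Put $t_{-1}=\infty$.

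\noindent{\sc Step 1} (the sample space is a union of boxes). For $I\subseteq\{1,\ldots,n\}$ with $|I|=j$, let $k_I(y)=\#\{l\notin I:c_l\le y\}$ and
$$
\theta_I=\inf\{y\ge0:y\ge t_{j+k_I(y)}\},\qquad
\theta_I^+=\inf\{y\ge0:y\ge t_{j-1+k_I(y)}\}\ \ge\theta_I .
$$
Each of the two sets is a closed half line or is empty. For $x\in(0,\infty)^I$ let $\bar x=\max_ix_i$, with $\bar x=0$ if $I$ is empty.

The observed failures from cause 1 are those of the units in $I$, at the times $x$, exactly when $X_i=x_i$ for $i\in I$ and three conditions hold. First, $x_i<c_i$ for $i\in I$. Second, the test is running just before $\bar x$, which means $\bar x<\theta_I^+$. The test then stops at $\bar x\vee\theta_I$, and the third condition is $X_l>c_l\wedge(\bar x\vee\theta_I)$ for $l\notin I$. Hence the probability element of $(I,x)$ is
\begin{equation}\label{box}
\lambda^je^{-\lambda w_I(x)}\,dx\qquad\hbox{on }\ \Omega_I=\prod_{i\in I}(0,\ c_i\wedge\theta_I^+),
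\end{equation}
where $\Omega_\emptyset$ is a single point of unit mass, and
$$
w_I(x)=\sum_{i\in I}x_i+\sum_{l\notin I}c_l\wedge(\bar x\vee\theta_I)
$$
is the value of $W$. If $\theta_I=\infty$, then $c_l=\infty$ for some $l\notin I$, because $t_n=0$. In this case $w_I=\infty$, the set $I$ has probability zero, and all integrals over $\Omega_I$ below are read as zero.

Otherwise $w_I$ is Lipschitz, and for almost every $x$ the value of $S_1$ is
\begin{equation}\label{euler}
s_I(x)=\sum_{i\in I}x_i+\bar x\,\#\{l\notin I:\theta_I<\bar x<c_l\}=\sum_{i\in I}x_i\frac{\partial w_I}{\partial x_i}.
\end{equation}
We can write
\begin{equation}\label{r}
w_I-s_I=\sum_{l\notin I}r_{I,l},\qquad
r_{I,l}(x)=\begin{cases}0&\hbox{if }\theta_I<\bar x<c_l,\\ c_l\wedge(\bar x\vee\theta_I)&\hbox{otherwise.}\end{cases}
\end{equation}
Define measures $\mu_j^0$ and $\mu_j^1$ on $(0,\infty)$, free of $\lambda$, by
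$$
\int f\,d\mu_j^1=\sum_{|I|=j}\int_{\Omega_I}\frac{s_I}{w_I}f(w_I)\,dx,\qquad
\int f\,d\mu_j^0=\sum_{|I|=j}\int_{\Omega_I}\Big(1-\frac{s_I}{w_I}\Big)f(w_I)\,dx .
$$
By (\ref{box}), $P(D=j,\eps_1=i,W\in dw)=\lambda^je^{-\lambda w}\mu_j^i(dw)$ for $i=0,1$. In particular these measures are finite on bounded sets.

\noindent{\sc Step 2} (a balance equation). We show that for $1\le j\le n$, and every continuously differentiable $f$ with compact support in $(0,\infty)$,
\begin{equation}\label{bal}
\int jf\,d\mu_j^0+\int\{jf+wf'\}\,d\mu_j^1=\int wf\,d\mu_{j-1}^0 .
\end{equation}
By (\ref{euler}), the left side is $\sum_{|I|=j}\sum_{i\in I}\int_{\Omega_I}\partial\{x_if(w_I)\}/\partial x_i\,dx$. The integrands have bounded support, since $w_I\ge\sum x_i$. Fix $I$ and $i\in I$, and let $I'=I\setminus\{i\}$. In view of (\ref{r}) it is enough to prove
\begin{equation}\label{face}
\int_{\Omega_I}\frac{\partial}{\partial x_i}\{x_if(w_I)\}\,dx=\int_{\Omega_{I'}}r_{I',i}\,f(w_{I'})\,dx' .
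\end{equation}
Since $k_{I'}(y)=k_I(y)+\one\{y\ge c_i\}$, we have
\begin{equation}\label{th}
\theta_{I'}=\theta_I^+\wedge(c_i\vee\theta_I),\qquad \theta_I^+\le\theta_{I'}^+\le c_i\vee\theta_I^+ .
\end{equation}
Let $h=c_i\wedge\theta_I^+$. If $h=\infty$ or $\theta_I=\infty$, then $\theta_{I'}=\infty$ and both sides of (\ref{face}) are zero. Otherwise, integration over $x_i$ shows that the left side is
$$
h\int_Ff\big(w_I(x',h)\big)\,dx',\qquad F=\prod_{l\in I'}(0,\ c_l\wedge\theta_I^+).
$$

\noindent{\sc Case-I:} $\theta_I^+\le c_i$. By (\ref{th}), $h=\theta_I^+=\theta_{I'}\le\theta_{I'}^+\le c_i$. Hence $\bar x'<c_i$ throughout $\Omega_{I'}$, and $r_{I',i}=h\,\one\{\bar x'<h\}$ almost everywhere. The set $\Omega_{I'}\cap\{\bar x'<h\}$ is $F$. On it,
$$
w_I(x',h)=\sum_{l\in I'}x_l+h+\sum_{l\notin I}c_l\wedge h=w_{I'}(x').
$$

\noindent{\sc Case-II:} $c_i<\theta_I^+$. Now $h=c_i$, and (\ref{th}) gives $\theta_{I'}=c_i\vee\theta_I$ and $\theta_{I'}^+=\theta_I^+$. Hence $\Omega_{I'}=F$ and $r_{I',i}=h$. On $F$,
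$$
w_I(x',h)=\sum_{l\in I'}x_l+c_i+\sum_{l\notin I}c_l\wedge(\bar x'\vee c_i\vee\theta_I)=w_{I'}(x').
$$
In both cases (\ref{face}) follows, and so (\ref{bal}) is proved.

\noindent{\sc Step 3} (behaviour near zero). Let $m=\min\{r:t_r=0\}\ge1$ and $\delta=\min\{t_{m-1},c_1,\ldots,c_n\}>0$. At most $m-1$ failures occur strictly before $T^*$, so $D\le m$. If $D=m$, all failures are from cause 1 and one of them occurs at $T^*$, so $S_1=W$. Thus $\mu_m^0=0$, and both measures vanish for $j>m$.

Since $T^*\le Z_{n:n}$, we have $T^*\le W$. So if $W<\delta$, no failure from cause 2 is seen and the test stops at $X_{m:n}$, the $m$-th smallest of the $X_i$. Then $D=m$ and $W=\sum_iX_i\wedge X_{m:n}$. Conversely, if this sum is less than $\delta$, it equals $W$. The sum has a gamma distribution with shape $m$ and rate $\lambda$ \cite{ES}. Therefore, on $(0,\delta)$, the measure $\mu_m^1$ has density $w^{m-1}/(m-1)!$ and all the other measures vanish.

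\noindent{\sc Step 4} (the profile). Put $\nu_j=j!\,w^{-j}\mu_j^0$ and $\kappa_j=(j-1)!\,w^{1-j}\mu_j^1$. Define
$$
Q_j(u)=1-\nu_j(0,u]\quad\hbox{for }j<m,\qquad Q_j=0\quad\hbox{for }j\ge m .
$$
By Step 3 these functions are finite, and $Q_j=1$ on $(0,\delta)$ for $j<m$. They are right continuous and nonincreasing, and $\nu_j=-dQ_j$ for all $j$. Substituting $f(w)=(j-1)!\,w^{-j}g(w)$ in (\ref{bal}) gives
$$
\int g\,d\nu_j+\int g'\,d\kappa_j=\int g\,d\nu_{j-1}
$$
for every continuously differentiable $g$ with compact support in $(0,\infty)$. So $\kappa_j$ and $Q_{j-1}-Q_j$ have the same distributional derivative, and $\kappa_j$ has density $Q_{j-1}-Q_j$ plus a constant. By Step 3 the constant is zero.

As $\kappa_j$ is a positive measure, $Q_{j-1}\ge Q_j$ almost everywhere, and by right continuity everywhere. Thus $Q$ is a profile. The identities $\nu_j=-dQ_j$ and $\kappa_j=(Q_{j-1}-Q_j)\,dw$ are exactly (\ref{law}). \qed

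\noindent{\sc Proof of Theorem 2:}

We first describe conditioning on an ancillary $A$, with any auxiliary variables included in the data. Let $P_1^a$ be the conditional law under $\lambda=1$, and let $\ell_\lambda=\lambda^De^{-(\lambda-1)W}$. Ancillarity means that $E_1(\ell_\lambda\mid A)=1$ almost surely, for each $\lambda$. For almost every $a$ we thus have $\int\ell_\lambda\,dP_1^a=1$ for all rational $\lambda$, and then for all $\lambda$ by dominated convergence. So the conditional model is $P^a_\lambda=\ell_\lambda P_1^a$, which is again an exponential life test. Denote its measures by $\mu_j^a$.

\noindent(i)$\Rightarrow$(ii). Let $A$ be an ordering ancillary, and fix $a$ outside the exceptional null set. Suppose that the support of $(D,W)$ under $P_1^a$ contains points $p=(j,w)$ and $p'=(j',w')$ with $j<j'$ and $w<w'$. Choose $\lambda_0<(j'-j)/(w'-w)$. For $\lambda'$ slightly above $\lambda_0$ the ratio $\rho_1=\ell_{\lambda'}/\ell_{\lambda_0}$ satisfies $\rho_1(p)<\rho_1(p')$. For large $\lambda''$ the ratio $\rho_2=\ell_{\lambda''}/\ell_{\lambda_0}$ satisfies $\rho_2(p)>\rho_2(p')$.

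Choose $k_1$ strictly between $\rho_1(p)$ and $\rho_1(p')$ and not an atom of $\rho_1$. Consider the UMP test at the level $P^a_{\lambda_0}(\rho_1>k_1)\in(0,1)$. By the necessity part of the Neyman--Pearson lemma it equals $\one\{\rho_1>k_1\}$ almost surely, so it rejects near $p'$ and accepts near $p$. It is also most powerful against $\lambda''$. So for some $k_2$, almost surely, $\rho_2\ge k_2$ where it rejects and $\rho_2\le k_2$ where it accepts. Continuity gives $\rho_2(p')\ge k_2\ge\rho_2(p)$, a contradiction.

Now let $b^a_j$ be the supremum of $w$ over the support points $(i,w)$ with $i>j$, and zero if there are none. By what has just been shown, $\mu_j^a$ is carried by $[b_j^a,b^a_{j-1}]$. Also $b_0^a>0$, since otherwise $D=0$ almost surely and $\int\ell_2\,dP_1^a<1$. So $b^a$ is a staircase. It is measurable in $a$, because $b_j^a\le u$ if and only if $P_1^a(D>j,W>u)=0$.

The conditional law and the staircase law of $b^a$ both have total mass one for every $\lambda$. Lemma 2, applied to the differences of their measures $\mu_j$, shows that they coincide. This proves the assertion about conditional laws, and averaging over $a$ gives (ii).

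\noindent(ii)$\Rightarrow$(iii). For a fixed staircase, (\ref{Qint}) gives $Q_j(u)=\one\{u<b_j\}$. Since (\ref{Q}) is affine in the $\mu_i$, a mixture has $Q_j(u)=P(b_j>u)$. This proves (iii) and the last assertion of the theorem.

\noindent(iii)$\Rightarrow$(i). Form the functions (\ref{f}) with $\sigma_i=\mu_i$, so that $Q_j=1-j!\,u^{-j}f_j$. By (\ref{rec}) the Laplace transform of $f_n$ is $\lambda^{-n-1}$, so $Q_n=0$. Also $Q_0(0+)=1$, and each $Q_j$ is right continuous. Hence $Q$ is a profile. By the preceding paragraph, (\ref{Q}) returns the same $Q$ when applied to $\int_0^1\Pi_\lambda^{b(v)}dv$. By (\ref{rec}), $Q$ determines the $\mu_j$. Therefore $(D,W)$ has the law of this mixture.

Under (\ref{law}) the conditional law of $\eps$ given $(D,W)$ is free of $\lambda$. Generate $\eps$ from it, and then $V$ by (\ref{V}). By Result 1 and Lemma 1(b), $V$ is an ordering ancillary. \qed

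\noindent{\sc Proof of Theorem 3:}

\noindent(a) Apply Theorem 1 to the pooled failures, that is, with $Z_i$ in place of $T_{1i}$ and with no competing cause. The mark is then $\eps$. By Theorem 2 the profile is the one given by (\ref{Q}), which was evaluated in (\ref{QB}). By Result 1, $V$ is uniform, and $(J,W,\eps)$ has law $\Pi_\lambda^{b(v)}$ given $V=v$.

The labels are independent of $(Z_1,\ldots,Z_n,U_1,U_2)$. So, given $(V,J,W,\eps)$, the count $D_1$ is binomial with parameters $J$ and $\lambda_1/\lambda$. If $\eps=0$, then $\eps_1=0$. Given the lifetimes, the labels, $U_2$ and $\eps=1$, we have $\eps_1=1$ with probability $S_1/(S_1+S_2)$. The denominator is a sum of $J$ terms, one for each failure, which depend only on the lifetimes. The numerator is the sum of those $D_1$ terms which carry label 1. Averaging over the equally likely positions of these labels gives $D_1/J$.

Exactly the same conditional laws arise when the points of a Poisson process stopped by $b(v)$ are labelled independently. This proves (a).

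\noindent(b) By the argument which opens the proof of Theorem 2, the conditional likelihood is still $\lambda_1^{D_1}\lambda_2^{D_2}e^{-\lambda W}$. This gives sufficiency. Suppose that $\psi(D_1,J,W)$ has mean zero given $V=v$ for all parameter values. Let $p=\lambda_1/\lambda$, and let $\mu_j$ be the measures of the staircase law of $b(v)$. For fixed $p$, Lemma 2 applies to
$$
\sigma_j(dw)=\sum_{i=0}^j\binom jip^i(1-p)^{j-i}\,\psi(i,j,w)\,\mu_j(dw).
$$
So, for $\mu_j$-almost every $w$, the sum vanishes for all rational $p\in(0,1)$. Hence every $\psi(i,j,w)$ vanishes.

\noindent(c) We have $J\ge R\ge1$, and $b_1(v)>0$ because $t_1>0$. By (a) and (\ref{unb}),
$$
E(\lambda_k^*\mid V)=(\lambda_k/\lambda)\,E\{(J-\eps)/W\mid V\}=\lambda_k .
$$
Given $V=v$ we have $\eps=\one\{W>b_J(v)\}$ almost surely, so $\lambda^*_k$ is a function of the complete sufficient statistic. The Rao--Blackwell and Lehmann--Scheff\'e theorems, applied conditionally, give the result.

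\noindent(d) With probability tending to one, $Z_{R:n}<T$, and then $(J-\lambda W,\,W)$ is a sum of $n$ independent copies of $(\ell,\zeta)$. Here $E\ell=0$ and the covariance matrix is nonsingular. Fix $y$, and put $u_n=nE\zeta+y\sqrt n$ and $M_n=\{N(u_n)-\lambda u_n\}/\sqrt n$. Since $W-u_n=O_p(\sqrt n)$, Kolmogorov's maximal inequality gives $M_n=(J-\lambda W)/\sqrt n+o_p(1)$. Hence
$$
\big(M_n,\ (W-nE\zeta)/\sqrt n\big)\longrightarrow(M,\ \beta M+\sigma M')
$$
in distribution, where $M$ and $M'$ are independent centred normal variables and $M'$ has variance one.

Let $j_n=\lambda u_n+x\sqrt n+O(1)$ and $h>0$. By (\ref{Qint}) and the monotonicity of $Q_j$ in $j$, for large $n$,
$$
P(W>u_n\mid x+h<M_n<x+2h)\le Q_{j_n}(u_n)\le P(W>u_n\mid x-2h<M_n<x-h).
$$
Letting $n\to\infty$ and then $h\to0$ gives $Q_{j_n}(u_n)\to\Phi\{(\beta x-y)/\sigma\}$. Therefore
$$
Q_{\lfloor n\lambda E\zeta+z\sqrt n\rfloor}(nE\zeta+y\sqrt n)\longrightarrow\Phi\big[\{\beta(z-\lambda y)-y\}/\sigma\big]
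$$
for all $z$ and $y$. The left side is monotone in each of $z$ and $y$, and the limit is continuous, so the convergence is uniform on compact sets. The standardized values of $J$ and $W$ are bounded in probability, and $Q_J(W)\le V\le Q_{J-1}(W-)$. The assertion follows. \qed

\end{document}
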